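\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Phase Transition between NAG-SC and Heavy Ball Method]{Sharp Rates and Dimension Dependence of the Phase Transition between NAG-SC and Heavy Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

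\begin{abstract}
Wu \cite{Wu} studied the momentum method in which Nesterov's gradient correction is multiplied by $\beta\in[0,1]$, and proved acceleration above a critical value of $\beta$. We give a closed formula for the leading order of its worst-case exponent. The formula is uniform over step sizes $\mu/(16L^2)\le s\le 1/L$, covers the convergent phase and the onset of divergence, and comes with a bound at every iteration whose constants are absolute. We then prove that the type of the transition depends on the dimension. Let $s\asymp 1/L$. In every dimension $n\ge2$ the exponent falls to zero across a window of width $(\mu/L)^{1/4}$, and then becomes negative. In dimension one it jumps: the full rate $\exp(-(\frac43-\varepsilon)\sqrt{\mu s}\,k)$ persists to within $O((\mu/L)^{3/8})$ of the critical value, and on the other side of the window the method can cycle but all trajectories stay bounded.
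\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Consider the problem of minimizing a $\mu$-strongly convex function $f:\R^n\to\R$ with $L$-Lipschitz gradient. Gradient descent needs on the order of $L/\mu$ steps to halve the error. Polyak's \textit{heavy ball method} \cite{Pol} adds a momentum term. Nesterov's method NAG-SC \cite{Nes} also adds a difference of consecutive gradients, and needs only on the order of $\sqrt{L/\mu}$ steps. Shi, Du, Jordan and Su \cite{SDJS} explained the role of this \textit{gradient correction} through high-resolution ODEs. To measure how much of it is needed, Wu \cite{Wu} considered
\begin{equation}\label{method}
x_{k+1}=x_k+\alpha(x_k-x_{k-1})-s\nabla f(x_k)-\beta\alpha s\big(\nabla f(x_k)-\nabla f(x_{k-1})\big),
\end{equation}
where $\alpha=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}$, with the \textit{standard start} $x_1=x_0-(1+\alpha)s\nabla f(x_0)$. This is the heavy ball method for $\beta=0$ and NAG-SC for $\beta=1$. For $\frac{25\mu}{(12L-\mu)^2}\le s\le\frac1{4L}$, the main theorem of \cite{Wu} gives the rate $(1+\sqrt{\mu s}/6)^{-k}$ above a critical value of $\beta$, and a different upper bound below it.

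Much more is now known. Fu and Tan \cite{FT} obtained acceleration from half of the gradient correction for a related overdamped family. Goujaud, Taylor and Dieuleveut \cite{GTD} constructed planar cycles of the heavy ball method, and Fotopoulos, Helcig, Deck and Alsbach \cite{FHDA} projected them to the line. For NAG-SC with $s=1/L$, Gannot \cite{Gan} obtained the asymptotic exponent $\frac43\sqrt{\mu/L}$, and Pokutta and Stellato \cite{PS} proved it sharp.

The closest work is that of Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT1,PT2}. They characterize the worst-case rate \textit{over all dimensions} of any stationary linear method by a feasibility problem for measures. In the limit $\mu/L\to0$, with $Ls$ tending to a positive constant, their results give the exponent $\frac43\sqrt{\mu s}$ for \eqref{method} when $\beta>\frac12$ and divergence when $\beta<\frac12$. They also resolve the layer near $\beta=\frac12$.

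We address two further questions. The theorem of \cite{Wu} is a bound at every iteration and allows steps as small as $\mu/L^2$. What is its sharp form over that whole range? The theorem is also stated in a given space $\R^n$. Does the transition look the same for every $n$?

\subsection{Notation and Basic Setup}
Let $0<\mu<L$, and let $\mathcal S^1_{\mu,L}(\R^n)$ be the class of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. The minimizer is $x^*$. Throughout,
\[
\frac{\mu}{16L^2}\le s=\frac1{cL}\le\frac1L,\qquad 0\le\beta\le1,
\]
which contains the range of \cite{Wu}. With $u_+=\max\{u,0\}$, put
\[
q=\sqrt{\mu s},\qquad h=\frac1c,\qquad \delta=\frac12-\beta,\qquad \gamma=c-\beta,\qquad \eta=q+h\delta_+^2 .
\]
The conditions on $s$ read $q\le4h$ and $h\le1$. Define the \textit{critical value} $\beta_c$ and the \textit{window width} $w$ by
\begin{equation}\label{betac}
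\beta_c=\tfrac12-w,\qquad w=2q+2\sqrt{q^2+(c-\tfrac12)q}.
\end{equation}
Then $w^2=4q(c-\beta_c)$, and $w$ is of order $(\mu/(L^2s))^{1/4}$. Let $R$ be the solution of
\begin{equation}\label{R}
2q-R-\frac{|R|}2=\frac{\big(\delta-\frac c2|R|\big)_+^2}{2\gamma},
\end{equation}
where the right side is $0$ if $\delta\le0$. Lemma \ref{LR} shows that $R$ is unique and has the sign of $\beta-\beta_c$, and that $\eta\le5q$ when $\beta\ge\beta_c$.

We allow any starting pair, and measure it by
\[
\I=f(x_0)-f(x^*)+\|x_1-x_0\|^2/s .
\]
For the standard start, $\I\le9(f(x_0)-f(x^*))\le\frac92L\|x_0-x^*\|^2$. The \textit{worst-case exponent} $\Lambda_n$ is the supremum of the $\lambda\in\R$ for which $e^{\lambda k}(f(x_k)-f(x^*))/\I$ is bounded over all $k$, all $f\in\mathcal S^1_{\mu,L}(\R^n)$ and all starts with $\I>0$. Using only the standard start gives $\Lambda_n^{\st}\ge\Lambda_n$. Both are nonincreasing in $n$, and we set $\Lambda_\infty=\inf_n\Lambda_n$.

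The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve absolute constants unless stated otherwise.

\subsection{Statement of the Main Results}
\begin{Th}[Sharp rate at every step size]\label{T1}\
\begin{enumerate}
\item[(a)] For every $n$, every $f\in\mathcal S^1_{\mu,L}(\R^n)$ and every $k\ge0$,
\[
f(x_k)-f(x^*)\le C\,\I\,\exp\big(-(R-C\eta^{3/2})k\big).
\]
\item[(b)] For every $\varepsilon>0$ there is $\eta_0>0$, depending only on $\varepsilon$, such that if $\eta\le\eta_0$ then $\Lambda_n^{\st}\le R+\varepsilon\eta$ for all sufficiently large $n$.
\end{enumerate}
Hence $\Lambda_\infty=R+o(\eta)$ as $\eta\to0$, uniformly in $\mu,L,s,\beta$.
\end{Th}

\begin{Th}[The type of the transition depends on the dimension]\label{T2}
For every $\varepsilon\in(0,1)$ there are $M,w_0>0$, depending only on $\varepsilon$, such that the following hold whenever $w\le w_0$.
\begin{enumerate}
\item[(a)] If $\beta\ge\beta_c+Mw^{3/2}$, then for every $f\in\mathcal S^1_{\mu,L}(\R)$ and every $k\ge0$,
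\[
f(x_k)-f(x^*)\le C\,\I\,\exp\big(-(\tfrac43-\varepsilon)qk\big).
\]
\item[(b)] If $\beta\ge\frac12-w/\varepsilon$, then $f(x_k)-f(x^*)\le C\,\I$ for every $f\in\mathcal S^1_{\mu,L}(\R)$ and every $k\ge0$. If $\beta\le\beta_c-Mw^2$, then the method fails to converge from a standard start on some $f\in\mathcal S^1_{\mu,L}(\R)$. When both conditions hold, $\Lambda_1=\Lambda_1^{\st}=0$.
\item[(c)] If $n\ge2$ and $\beta=\frac12-bw$ with $\varepsilon\le b\le1/\varepsilon$, then
\[
\min\big\{\tfrac43(1-b^2),\,4(1-b^2)\big\}-Mw\le\frac{\Lambda_n}{q}\le2(1-b^2)+Mw .
\]
The same bounds hold for $\Lambda_n^{\st}$ when $n\ge3$.
\end{enumerate}
\end{Th}

For $\beta=\frac12-bw$ and $w\to0$, the limit points of the normalized exponent are therefore as follows.
\[
\begin{array}{c|c|c}
 & 0<b<1 & b>1\\ \hline
\Lambda_1/q & \text{at least }\frac43 & 0\\[2pt]
\Lambda_n/q,\ n\ge2 & \text{in }[\frac43(1-b^2),\,2(1-b^2)] & \text{in }[4(1-b^2),\,2(1-b^2)]\\[2pt]
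\Lambda_\infty/q & \frac43(1-b^2) & 4(1-b^2)
\end{array}
\]

\begin{Rem}[Comparison with earlier results]
The critical value in \cite{Wu} is at least $1-cq/2$, so it tends to $1$ for fixed $c$. For small $q$, Theorem \ref{T1} replaces it by \eqref{betac}, raises the exponent in the accelerated regime of \cite{Wu} from $q/6$ to $(\frac43-o(1))q$, and supplies matching examples.

For fixed $c$, the limiting value of $\Lambda_\infty/q$, including the layer near $\frac12$, is the subject of \cite{PT2}, and we do not claim it. Theorem \ref{T1} adds a bound with an absolute prefactor and an explicit error. It also adds one formula valid down to $s\asymp\mu/L^2$, where the transition can occur at any $\beta\in[0,\frac12)$ and the term $c|R|/2$ in \eqref{R} matters to leading order.

The main new phenomenon is in the upper bounds of Theorem \ref{T2}(a) and (b). By part (c), they fail in the plane near $\beta_c$, so no certificate that is valid in all dimensions can prove them. By summation they extend to separable functions on $\R^n$. We do not determine the exact constants inside the ranges of the table, nor whether scalar trajectories stay bounded for a fixed $\beta<\frac12$ as $\mu/L\to0$.
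\end{Rem}

\section{Derivation of the Critical Value}
\subsection{Discrete Energy Functional}
Replace $f$ by $s(f(x^*+\cdot)-f(x^*))$. From now on the step size is $1$, the minimizer is $0$, $f(0)=0$, and $f\in\mathcal S^1_{q^2,h}(\R^n)$. We use the standard inequalities of \cite[Section 2.1]{Nes}, and in particular their consequences
\begin{equation}\label{std}
q^2\|x\|^2\le2f(x),\qquad\|\nabla f(x)\|^2\le2hf(x),\qquad f(x+y)\le2f(x)+h\|y\|^2 .
\end{equation}
Write $g_k=\nabla f(x_k)$, $\Delta g_k=g_k-g_{k-1}$, $a=1-\beta+\beta\alpha$ and $A=a/\alpha$. For $k\ge1$ let
\[
y_k=x_{k-1}-\beta g_{k-1},\qquad v_k=(x_k-y_k)/a,\qquad \xi_k=x_k-\beta\alpha v_k .
\]
Then \eqref{method} becomes
\begin{equation}\label{phase}
v_{k+1}=\alpha v_k-g_k,\qquad \xi_{k+1}=\xi_k+v_{k+1},\qquad x_{k+1}-x_k=av_{k+1}-\beta g_k .
\end{equation}
Define the potential and the energy by
\[
\Phi_k=f(x_{k-1})-\tfrac\beta2\|g_{k-1}\|^2,\qquad\E_k=\Phi_k+\tfrac A2\|v_k\|^2 .
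\]
Smoothness gives $\Phi_k\ge f(y_k)\ge\frac{q^2}2\|y_k\|^2$ and $\Phi_k\ge\frac\gamma2\|g_{k-1}\|^2$. For small $q$ the numbers $\alpha,a,A$ are $1+O(q)$, so \eqref{std} gives
\begin{equation}\label{control}
f(x_k)+\|g_k\|^2+\|v_k\|^2+q^2\big(\|x_k\|^2+\|\xi_k\|^2\big)\lesssim\E_k,\qquad\E_1\lesssim\I .
\end{equation}
Finally, put
\[
B_k=f(x_{k-1})-f(x_k)-\ip{g_k}{x_{k-1}-x_k},\qquad H_k=B_k-\tfrac\beta2\|\Delta g_k\|^2 .
\]
Since $B_k\ge\|\Delta g_k\|^2/(2h)$, we have
\begin{equation}\label{H}
H_k\ge(1-\beta h)B_k\ge\tfrac\gamma2\|\Delta g_k\|^2 .
\end{equation}

\subsection{Lemmata}
\begin{Lemma}\label{LE}
Let $\hat\delta=\frac A2-\beta=\frac{\delta+q/2}{1-q}$ and $\hat d=\frac A2(1-\alpha^2)$, so that $\hat d=2q+O(q^2)$ for small $q$. Then
\begin{align}
\Phi_{k+1}-\Phi_k&=a\ip{g_k}{v_k}-\beta\|g_k\|^2-H_k,\label{dPhi}\\
\E_{k+1}-\E_k&=\hat\delta\|g_k\|^2-H_k-\hat d\|v_k\|^2.\label{dE}
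\end{align}
\end{Lemma}
\begin{proof}
We have $f(x_k)-f(x_{k-1})=\ip{g_k}{av_k-\beta g_{k-1}}-B_k$. Subtracting $\frac\beta2(\|g_k\|^2-\|g_{k-1}\|^2)$ gives \eqref{dPhi}. Adding $\frac A2(\|\alpha v_k-g_k\|^2-\|v_k\|^2)$ gives \eqref{dE}.
\end{proof}

The three terms of \eqref{dE} correspond to the three terms of the polynomial
\[
D(t)=2q-\delta t+\tfrac\gamma2t^2,
\]
which will play the role of the net damping at squared frequency $t$.

\begin{Lemma}\label{LR}
Equation \eqref{R} has a unique solution. It has the sign of $\beta-\beta_c$ and satisfies $-2\eta\le R\le\frac43q$. If $\beta\ge\beta_c$, then $\eta\le5q$. The function $D(t)-R-\frac{|R|}2(1-ct)$ has minimum $0$ on $t\ge0$, attained at a point $t_*$ with $ct_*\le\frac12$ and $ct_*^2\le4\eta$.
\end{Lemma}
\begin{proof}
Let $F(r)=\min_{t\ge0}\{D(t)-r-\frac{|r|}2(1-ct)\}$. The minimizer is $0$ if $\delta\le0$, and $(\delta-c|r|/2)_+/\gamma$ otherwise. Thus \eqref{R} says $F(R)=0$. If $\delta>0$, then $\gamma\ge c/2$ and $c\delta/\gamma\le\delta/(1-\beta)\le\frac12$. So the minimizer is always at most $\min\{h/2,2h\delta_+\}$, which gives the bounds on $t_*$.

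For $0\le t\le h/2$ the expression in braces has slope at most $-\frac12$ in $r$, and hence so does $F$. Moreover $F(\frac43q)\le0$ and $F(0)=2q-\delta_+^2/(2\gamma)\ge-\eta$. Since $\gamma=c-\frac12+\delta$, the sign of $F(0)$ is that of $w-\delta=\beta-\beta_c$. If $F(0)\ge0$, then $\delta_+^2\le4qc$, so $\eta\le5q$.
\end{proof}

\section{Convergence Rate in Every Dimension}
For $r\ge0$, the functional below is a discrete relative of the indefinite energies in \cite{ADR,DSZ}. As in \cite{Gan,PT2}, we only compare an iterate with its predecessor and with the minimizer.

\begin{Lemma}\label{LV}
Let $\eta$ be small enough and $-2\eta\le r\le\frac43q$. There is a functional $\V_k\asymp\E_k$ such that
\begin{align*}
\V_{k+1}\le{}&(1-r+C\eta^{3/2})\V_k+\big(\delta-\tfrac c2|r|+C\eta\big)\|g_k\|^2\\
&-(1-2\eta)H_k-\big(2q-r-\tfrac{|r|}2\big)\|v_k\|^2 .
\end{align*}
\end{Lemma}
\begin{proof}
If $r<0$, take $\V_k=\E_k+\frac{r\gamma}2\|g_{k-1}\|^2=(1+O(\eta))\E_k$. Since $\E_k-\frac\gamma2\|g_{k-1}\|^2\ge\frac A2\|v_k\|^2$,
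\[
\V_{k+1}-(1-r)\V_k\le\E_{k+1}-\E_k+\tfrac{r\gamma}2\|g_k\|^2+\tfrac{rA}2\|v_k\|^2+r^2\E_k,
\]
and \eqref{dE} gives the claim.

If $r\ge0$, put $\rho=1-r$, $A_r=\rho A+r\beta$ and $\V_k=\Phi_k+Q_k$, where
\[
Q_k=\tfrac{A_r}2\|v_k\|^2+r\ip{v_k}{\xi_k-v_k}+\tfrac{r(2q-r)}2\|\xi_k-v_k\|^2 .
\]
We drop the index $k$ from vectors. We have $\xi-v=y-\beta v$ and $r|\ip vy|\le\frac{16}{33}\|v\|^2+\frac{33}{64}r^2\|y\|^2$. Also $qr-\frac{65}{64}r^2\ge-\frac{17}{36}q^2$ for $0\le r\le\frac43q$. Therefore
\[
\V_k\ge\tfrac1{18}\Phi_k+\tfrac1{66}\|v\|^2-O(q)\E_k .
\]
Together with \eqref{control}, this shows $\V_k\asymp\E_k$.

By \eqref{phase}, $Q_{k+1}=\frac{A_r}2\|\alpha v-g\|^2+r\ip{\alpha v-g}\xi+\frac{r(2q-r)}2\|\xi\|^2$. In $Q_{k+1}-\rho Q_k$, the coefficient of $\|v\|^2$ is $\frac32r-2q+O(q^2)$. That of $\ip v\xi$ is $r(\alpha-\rho+\rho(2q-r))=O(q^3)$, and that of $\|\xi\|^2$ is $\frac12r^2(2q-r)\le\frac12rq^2$. Using $\alpha A_rv+r\xi=\rho av+rx$ and \eqref{control}, we get
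\begin{equation}\label{dQ}
Q_{k+1}-\rho Q_k\le-\ip g{\rho av+rx}+\tfrac{A_r}2\|g\|^2-\big(2q-\tfrac32r\big)\|v\|^2+\tfrac{rq^2}2\|x\|^2+Cq^2\E_k .
\end{equation}
The function $f-\frac{q^2}2\|\cdot\|^2$ is convex and $h$-smooth. Comparing $x$ with $0$ gives
\[
\Phi_{k+1}\le f(x)\le\ip gx-\tfrac{q^2}2\|x\|^2-\tfrac c2\|g-q^2x\|^2
\le\ip gx-\tfrac{q^2}2\|x\|^2-\tfrac c2\|g\|^2+C\sqrt q\,\E_k,
\]
because $cq^2\|g\|\|x\|\le2q\sqrt c\,f(x)$ and $cq\le4$. Insert this and \eqref{dPhi} into
\[
\Phi_{k+1}-\rho\Phi_k=\rho(\Phi_{k+1}-\Phi_k)+r\Phi_{k+1},
\]
and add \eqref{dQ}. The terms linear in $g$ and the terms in $\|x\|^2$ cancel. Since $A_r/2-\rho\beta=\delta+O(q)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
By \eqref{method} and \eqref{std}, the quantity $f(x_{k-1})+\|x_k-x_{k-1}\|^2$ grows by at most an absolute factor per step. After enlarging $C$, we may therefore assume that $\eta$ is small.

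Apply Lemma \ref{LV} with $r=R$, and let $\lambda=(\delta-\frac c2|R|+C\eta)_+$ with the constant of that lemma. If $\lambda=0$ we are done, since $2q-R-|R|/2\ge0$. Otherwise $\beta\le\frac34$, so $\gamma\ge c/4$. Put $P_k=\ip{g_{k-1}}{v_k}$. Then $\lambda|P_k|\lesssim\lambda\sqrt h\,\E_k\lesssim\sqrt\eta\,\E_k$, so $\V_k+\lambda P_k\asymp\E_k$. By \eqref{phase},
\[
P_{k+1}=\alpha P_k+\alpha\ip{\Delta g_k}{v_k}-\|g_k\|^2 .
\]
By \eqref{H} and \eqref{R},
\[
\lambda\alpha\ip{\Delta g_k}{v_k}-(1-2\eta)H_k\le\frac{\lambda^2\|v_k\|^2}{2\gamma(1-2\eta)}\le\Big(2q-R-\frac{|R|}2+C\eta^{3/2}\Big)\|v_k\|^2 .
\]
Finally $\lambda\alpha P_k=(1-R)\lambda P_k+O(\eta^{3/2})\E_k$. Combining these with Lemma \ref{LV} gives
\[
\V_{k+1}+\lambda P_{k+1}\le(1-R+C\eta^{3/2})(\V_k+\lambda P_k).
\]
Iterating and using \eqref{control} completes the proof.
\end{proof}

\section{Existence of Slow and Divergent Trajectories}
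We use orthogonal sums of planar spirals, following \cite{PS,PT1,PT2}. Lemma \ref{Lreal}, including the extra coordinate in its proof, is the realization argument of \cite{PT1,PT2} adapted to the standard start.

\subsection{Lemmata}
Identify $\R^2$ with $\mathbb C$. For $r\in\R$ and $\omega\in(0,\pi)$, put $\sigma=r/2$, $z=e^{-\sigma+i\omega}$ and $t=2-2\cos\omega$. The sequences
\[
x_k=Xz^k,\qquad g_k=Yz^k,\qquad X=1+\beta\alpha(1-z^{-1}),\qquad Y=1+\alpha-z-\alpha z^{-1},
\]
satisfy \eqref{method} with $g_k$ in place of $\nabla f(x_k)$. Define
\[
W=\overline{(Y-q^2X)}\,(hX-Y),\qquad T=\frac{\im W}{\re W},\qquad S=T\sin\omega-\frac t2 .
\]

\begin{Lemma}\label{Lsym}
Fix $N\ge1$ and let $\tau=q+|r|$. Suppose that $\tau\le Nt$, that $ct\le\frac34$, and that $\tau$ is small in terms of $N$. Then $\re W>0$ and, with constants depending on $N$,
\[
\im W=h\sin\omega\,\big(\beta t+2q-r+O(\tau t)\big),\qquad S=\frac{D(t)-r}{1-ct+\beta t/2}+O(\tau t).
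\]
\end{Lemma}
\begin{proof}
Since $\tau\lesssim t\le h$, expansion in $q$ and $r$ gives
\begin{align*}
X&=1+\beta t/2+O(\tau)+i(\beta+O(\tau))\sin\omega,\\
Y&=t(1+O(\tau))+i(r-2q+O(\tau^2))\sin\omega .
\end{align*}
The first formula follows from $\im W=(h-q^2)\im(\overline YX)$ and $q^2/h\lesssim\tau$. Also $\re W=ht(1-ct+\beta t/2+O(\tau))$. As $\sin^2\omega=t(1-t/4)$, the second formula follows from
\[
(1-\tfrac t4)(\beta t+2q-r)-\tfrac t2(1-ct+\tfrac{\beta t}2)=D(t)-r+O(\tau t).\qedhere
\]
\end{proof}

\begin{Lemma}\label{Lreal}
Let $\mathbb E$ be the mean under a probability measure on $m$ frequencies $\omega$, at each of which $\re W>0$. Suppose that, for some $\chi\in[0,1)$ and all $j\in\mathbb Z$,
\begin{equation}\label{lag}
\Gamma(j):=\mathbb E[\cos j\omega-T\sin j\omega]\le\cosh(\sigma j)-\chi\sinh(|\sigma|j).
\end{equation}
Then $\Lambda_{2m}\le r$ and $\Lambda^{\st}_{2m+1}\le r$.
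\end{Lemma}
\begin{proof}
We recall the interpolation principle of \cite{THG}. Given pairs $(x_k,g_k)$, put $u_k=g_k-q^2x_k$ and $p_k=hx_k-g_k$. Suppose that there are numbers $\psi_k$ with
\begin{equation}\label{interp}
\psi_l-\psi_k-\ip{u_k}{p_l-p_k}\ge0\qquad\text{for all }k,l.
\end{equation}
Then $\psi(p)=\sup_k\{\psi_k+\ip{u_k}{p-p_k}\}$ is closed, proper and convex, with $u_k\in\partial\psi(p_k)$. Its Moreau envelope $\varphi$ is convex and $1$-smooth, with $\nabla\varphi(p_k+u_k)=u_k$. Hence
\[
f(x)=\tfrac{q^2}2\|x\|^2+\frac{\varphi((h-q^2)x)}{h-q^2}
\]
belongs to $\mathcal S^1_{q^2,h}$ and has $\nabla f(x_k)=g_k$.

Take the orthogonal sum of the $m$ spirals, each multiplied by $(\text{weight}/\re W)^{1/2}$. Then $\ip{u_k}{p_{k+j}}=e^{-2\sigma k-\sigma j}\Gamma(j)$. Let $\psi_k=\varpi e^{-2\sigma k}$, where $\varpi=(1+\chi\operatorname{sgn}\sigma)/2$. With this choice \eqref{interp} is exactly \eqref{lag}. Since $0<\varpi<1$, we may add the point $x=g=0$, $\psi=0$. Now $\|x_k\|^2$ is a positive multiple of $e^{-rk}$, so $\Lambda_{2m}\le r$.

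For the standard start, keep the data with $k\ge1$. Change $(x_0,g_0)$ so that $x_0-\beta g_0$ stays the same and $x_1=x_0-(1+\alpha)g_0$. This is possible because $1+\alpha>\beta$, and it preserves the recursion. Only the inequalities involving the index $0$ can now fail. Their left sides are bounded below, being at least $\min\{\varpi,1-\varpi\}e^{-2\sigma k}-C'e^{-\sigma k}-C'$ for some $C'$ independent of the other index $k$.

Let $\zeta_k$ be the standard trajectory from $\zeta_0=1$ on $\lambda x^2/2$, where $q^2<\lambda<h$. The characteristic polynomial $(z-1)(z-\alpha)+\lambda((1+\beta\alpha)z-\beta\alpha)$ is positive at $\pm1$ and has constant term in $(0,1)$. Thus $\zeta_k\to0$. Each $\zeta_k$ is a polynomial of degree $k$ in $\lambda$, so we can choose $\lambda$ with $\inf_{k\ge1}|\zeta_k-1|>0$. Append the coordinate $K\zeta_k$, and add $\frac12(\lambda-q^2)(h-\lambda)K^2\zeta_k^2$ to $\psi_k$. This adds $\frac12(\lambda-q^2)(h-\lambda)K^2(\zeta_k-\zeta_l)^2$ to \eqref{interp}. For large $K$ all the inequalities hold.
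\end{proof}

\subsection{Sharpness of the Rate}
\begin{proof}[Proof of Theorem \ref{T1}(b)]
Fix a small $\nu>0$. Below, $o(\cdot)$ refers to $\eta\to0$ with $\nu$ fixed, uniformly in the other parameters. Let $t_0=t_*+\nu\eta$ and $I=[t_0,(1+\nu)t_0]$. Since $c\eta\le5$, on $I$ we have $ct\le\frac34$ and $t\lesssim\sqrt\eta$. Moreover,
\begin{equation}\label{near}
D(t)-R-\tfrac{|R|}2(1-ct)=O(\nu\eta)\qquad(t\in I).
\end{equation}
Indeed, if $t_*>0$ the left side is $\frac\gamma2(t-t_*)^2\lesssim c\nu^2(t_*^2+\eta^2)$. If $t_*=0$, it vanishes at $0$ and has bounded derivative, and $t\le2\nu\eta$.

Let $\bar S(t,r)=(D(t)-r)/(1-ct)$. For $t\in I$ we have $\partial_r\bar S\le-1$, and $\partial_t\bar S=O(1)$ when $|r|\lesssim\eta$. By \eqref{near} there is $r=R+O(\nu\eta)$ with
\[
\max_{t\in I}\bar S(t,r)=|r|/2-\nu\eta/8 .
\]
Lemma \ref{Lsym} gives $S=\bar S+o(\eta)$. The oscillation of $\bar S$ on $I$ is $O(\nu t_0)$, and $\nu\eta\le t_0$. Hence, with $\chi=1-\nu^2$, for small $\nu$ and then small $\eta$,
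\begin{equation}\label{Sbounds}
|\sigma|-t/2<S<\chi|\sigma|\qquad(t\in I).
\end{equation}
These inequalities are strict, so we may perturb $r$ to make it nonzero. Note that $T=o(1)$ and $|\sigma|/\omega=o(1)$. Let $[\omega_-,\omega_+]$ be the frequency interval corresponding to $I$. Its length is $\gtrsim\nu\omega_+$. We verify \eqref{lag}.

\textit{Short lags.} Let $j\ge1$ with $j\omega_+\le\pi$. Since $T=\tan\frac\omega2+S/\sin\omega$,
\[
\cos j\omega+T\sin j\omega=\frac{\cos((j-\frac12)\omega)}{\cos(\omega/2)}+S\,\frac{\sin j\omega}{\sin\omega}\le1+\chi|\sigma|j .
\]
Also $T\ge|\sigma|/\omega$ by \eqref{Sbounds}, and $u-\sin u\le\pi(1-\cos u)$ on $[0,\pi]$. It follows that $\cos j\omega-T\sin j\omega\le1-|\sigma|j$. So \eqref{lag} holds at $\pm j$ for every probability measure on $[\omega_-,\omega_+]$.

\textit{Long lags.} Let $|j|\omega_+>\pi$ and take the uniform measure. For some $\nu'>0$ depending only on $\nu$,
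\[
\Gamma(j)\le|\mathbb E e^{ij\omega}|+o(1)\le\min\Big\{1-2\nu',\frac2{|j|(\omega_+-\omega_-)}\Big\}+o(1).
\]
The right side of \eqref{lag} is at least $\max\{1-|\sigma j|,\sqrt{1-\chi^2}\}$. If $|\sigma j|\le\nu'$, then $\Gamma(j)<1-|\sigma j|$. If $|\sigma j|>\nu'$, then $\Gamma(j)\le o(1)<\nu\le\sqrt{1-\chi^2}$. Thus \eqref{lag} is strict at all long lags.

The right side of \eqref{lag} tends to infinity with $|j|$, while $\Gamma\le2$ for every measure on the interval. Only finitely many long lags therefore matter, and a finitely supported approximation of the uniform measure also satisfies \eqref{lag}. Lemma \ref{Lreal} gives $\Lambda_n^{\st}\le R+O(\nu\eta)$ for large $n$.
\end{proof}

\subsection{Spirals in the Plane and Cycles on the Line}
For the rest of the paper $w$ is small, and we put $\theta=\sqrt{hw}$. From $w^2=4q(c-\beta_c)$ we get
\begin{equation}\label{scales}
q\asymp hw^2=w\theta^2,\qquad\theta\le\sqrt w .
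\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(c)]
Constants here depend on $\varepsilon$. We have $\eta\asymp q$, $c|R|\lesssim w^2$ and $\delta^2/(2\gamma)=2qb^2+O(qw)$. So \eqref{R} gives $R+|R|/2=2q(1-b^2)+O(qw)$, and the lower bound follows from Theorem \ref{T1}(a).

For the upper bound, note that $\delta/\gamma\asymp\theta^2$. Choose an integer $K$ such that $\omega=2\pi/K$ has $t=(1+O(\theta))\delta/\gamma$. Then $D(t)=2q(1-b^2)+O(qw)$. Take $r=2q(1-b^2)+Mqw$, with $M$ large and $Mw\le1$. Lemma \ref{Lsym} gives $S<0$, and it gives $T>0$ because $q/t\lesssim w$. Thus $T=\tan\phi$ with $0<\phi<\pi/K$, and
\[
\cos j\omega-T\sin j\omega=\frac{\cos(j\omega+\phi)}{\cos\phi}\le1\qquad(j\in\mathbb Z).
\]
Apply Lemma \ref{Lreal} with $m=1$ and $\chi=0$.
\end{proof}

The cycle in the next proof is a projected roots-of-unity cycle, as in \cite{GTD,FHDA}. To reach the standard start without an extra coordinate we use a topological argument.

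\begin{Prop}\label{Pcycle}
If $M$ is large, $w$ is small and $0\le\beta\le\beta_c-Mw^2$, then the method fails to converge from a standard start on some $f\in\mathcal S^1_{q^2,h}(\R)$.
\end{Prop}
\begin{proof}
Take $r=0$ and $\omega=2\pi/K$ with $t=(1+O(\theta))w/(c-\beta_c)$, so that $K\asymp1/\theta$. At $\beta=\beta_c$ we have $D(t)=O(qw)$, and $\partial_\beta D=t-t^2/2\asymp hw$. So for large $M$, Lemma \ref{Lsym} gives $S<0<T$, that is, $\phi=\arg W\in(0,\omega/2)$.

Rotate the spiral and take real parts, so that $u_k=g_k-q^2x_k$ and $p_k=hx_k-g_k$ are positive multiples of $\cos(k\omega+\phi_0)$ and $\cos(k\omega+\phi_0+\phi)$. We choose $\phi_0\in(0,\omega/2-\phi)$ so that no $g_k$ vanishes. Then $(u_k-u_l)(p_k-p_l)$ is a nonnegative multiple of
\[
\sin\big(\tfrac{(k+l)\pi}K+\phi_0\big)\sin\big(\tfrac{(k+l)\pi}K+\phi_0+\phi\big)\ge0 .
\]
So the points $(x_k,g_k)$ lie on a graph whose chords have slopes in $[q^2,h]$. Let $f'$ be their piecewise linear interpolant, continued with slope $h$. Then the method has a $K$-cycle on $f$, and $f$ is quadratic near its minimizer.

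The map $\mathcal T:(x_{k-1},x_k)\mapsto(x_k,x_{k+1})$ is a homeomorphism of $\R^2$, because $x-\beta f'(x)$ is an increasing bijection. Its fixed point attracts an open ellipse $U$ around it with $\mathcal T(U)\subset U$. Let $Z$ be the set of states that do not converge to the fixed point. On the sphere $\R^2\cup\{\infty\}$, the set $Z\cup\{\infty\}$ is the decreasing intersection of the complements of $\mathcal T^{-j}(U)$. It is therefore compact and connected. By the boundary bumping theorem, a point of the cycle is joined to arbitrarily distant points by connected subsets of $Z$.

The standard starts are the zeros of $\ell(x,y)=y-x+(1+\alpha)f'(x)$. Suppose that $\ell$ has no zero on $Z$. Then each $\ell\circ\mathcal T^j$ has constant sign on those connected sets. Along the cycle, $\ell$ is a sinusoid of frequency $\omega$, so it keeps one sign for at least $K/2$ consecutive steps. The same is then true for arbitrarily large states. Rescale these states and pass to a limit, using $f'(x)=hx+O(1)$. We obtain a nonzero trajectory on $hx^2/2$ along which $\ell$ keeps a weak sign for $K/2$ steps.

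The characteristic roots for $hx^2/2$ are $1-\zeta$, where $\zeta^2-(1-\alpha+h(1+\beta\alpha))\zeta+h=0$. The middle coefficient has size at most $1.6\sqrt h$, so $|\im\zeta|\ge0.6\sqrt h$. Hence $\ell$ is a nonzero damped sinusoid along the limiting trajectory, and takes both signs in any $C/\sqrt h$ consecutive steps. For small $w$ this contradicts $K\asymp1/\sqrt{hw}$.
\end{proof}

\section{Convergence Rate in Dimension One}
On the line, a step to the right satisfies
\begin{equation}\label{Bint}
B_{k+1}=\int_{x_k}^{x_{k+1}}(x-x_k)f''(x)\,dx .
\end{equation}
So the loss $H_{k+1}$ is small only if the curvature of $f$ sits just after the iterate $x_k$. Every oscillation passes over the same curvature, and one with slightly different energy has a different step length. We show that the two cannot both have a small loss.

\subsection{Energy Balance on Excursions}
Let $n=1$. Fix $b_0\ge1$ and $0<\nu\le1/(4b_0)$. Assume that $0\le\delta\le b_0w$ and that $w$ is small in terms of $b_0$ and $\nu$. Then
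\[
\gamma\asymp1/h,\qquad H_k\ge B_k/2,\qquad0<\hat\delta\le2b_0w,\qquad\hat d\ge q .
\]
We call $[0,\infty)$ and $(-\infty,0)$ the two \textit{sides}.

\begin{Lemma}\label{Lrun}
If $i\ge1$ and $x_i,\dots,x_{l-1}$ lie on one side, then
\[
\max_{i\le k\le l}\E_k\le2\E_i,\qquad\sum_{i\le k<l}|g_k|\lesssim\sqrt{\E_i},\qquad\sum_{i\le k<l}g_k^2\lesssim\E_i .
\]
\end{Lemma}
\begin{proof}
Let $\bar\E$ be the maximum. The quantity $\alpha v_k+(1-\alpha)\xi_k$ is $O(\sqrt{\E_k})$ by \eqref{control}, and changes by $-g_k$ at step $k$ by \eqref{phase}. The $g_k$ have one sign, so $\sum|g_k|\lesssim\bar\E^{1/2}$ and $\sum g_k^2\lesssim\bar\E$. Now \eqref{dE} gives $\bar\E\le\E_i+Cb_0w\bar\E$.
\end{proof}

An index $i\ge1$ is a \textit{crossing} if $x_{i-1}$ and $x_i$ lie on different sides. In that case $y_i$ lies on the side of $x_{i-1}$, and $|x_{i-1}|\le2|y_i|\le2|v_i|$. So $v_i$ is nonzero and points toward the side of $x_i$, and
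\[
e_i:=\E_i-\tfrac\gamma2g_{i-1}^2\quad\text{satisfies}\quad e_i\asymp\E_i\asymp v_i^2 .
\]
An \textit{excursion} is an index interval $J=[i,j)$ between consecutive crossings. Its \textit{energy} is $e_i$. Put
\[
\sG=\sum_{k\in J}g_k^2,\qquad\sK=\sum_{k\in J}v_k^2,\qquad
\sH=\big(H_i-\tfrac\gamma2g_{i-1}^2\big)+\sum_{i<k<j}H_k+\tfrac\gamma2g_{j-1}^2 .
\]
Since $g_{i-1}g_i\le0$, the first term of $\sH$ is at least $\frac\gamma2g_i^2$. Let $\tilde g_k=g_k$ on $J$ and $\tilde g_k=0$ elsewhere. By \eqref{dE} and \eqref{H},
\begin{equation}\label{balance}
e_j-e_i=\hat\delta\sG-\sH-\hat d\sK,\qquad\sH\ge\tfrac\gamma2\sum_k(\Delta\tilde g_k)^2 .
\end{equation}
Call $J$ \textit{resonant} if $w\sG>\nu(\sH+q\sK)$. If $J$ is not resonant, then $\hat\delta\sG\le\frac12(\sH+q\sK)$, and so
\begin{equation}\label{nonres}
w\sG\le2\nu(e_i-e_j).
\end{equation}

\subsection{Lemmata}
In this subsection, constants may depend on $b_0$ and $\nu$.

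\begin{Lemma}\label{Lshape}
Let $J=[i,j)$ be resonant and $V=\sqrt{e_i}$. Then
\[
\max_J|g_k|\asymp\theta V,\qquad\sG\asymp\theta V^2,\qquad\sK\asymp V^2/\theta,\qquad\sH+|e_j-e_i|\lesssim w\theta V^2 .
\]
For $k\in J$, the step $d_k=x_{k+1}-x_k$ satisfies
\begin{equation}\label{speed}
v_{k+1}=v_k+O(\theta V),\qquad d_k=v_k+O(\theta V),\qquad f(x_k)+\tfrac12d_k^2=e_i+O(\theta V^2).
\end{equation}
\end{Lemma}
\begin{proof}
Let $G=\max_J|g_k|$. Lemma \ref{Lrun} gives $\sG\lesssim GV$. By \eqref{balance} and resonance,
\[
\sum_k(\Delta\tilde g_k)^2\lesssim h\sH\lesssim hw\sG\lesssim\theta^2GV .
\]
Summing the increments of $|\tilde g_k|^{3/2}$ and using Cauchy--Schwarz gives the Nash-type inequality $G^3\lesssim\sum|\tilde g_k|\cdot\sum(\Delta\tilde g_k)^2$. Hence $G^3\lesssim\theta^2GV^2$, that is, $G\lesssim\theta V$.

The first two relations in \eqref{speed} now follow from \eqref{phase}. They show that for $\gtrsim1/\theta$ steps the trajectory moves away from $0$ with $|v_k|\ge|v_i|/2$. Thus $\sK\gtrsim V^2/\theta$. By resonance and \eqref{scales},
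\[
\theta V^2\gtrsim GV\gtrsim\sG\gtrsim\theta^2\sK\gtrsim\theta V^2,
\]
so all these quantities are comparable. Therefore $\hat\delta\sG+\sH+\hat d\sK\lesssim w\theta V^2$. This sum bounds $|e_j-e_i|$. By \eqref{dE} it also bounds $|\E_{k+1}-e_i|$ for $k\in J$, because the terms of $\sH$ are nonnegative. Since $\E_{k+1}=f(x_k)+\frac12d_k^2+O(\theta V^2)$, the last relation follows.
\end{proof}

The next lemma is the key step.

\begin{Lemma}\label{Lsep}
There is $\epsilon_1\in(0,1]$, depending only on $b_0$ and $\nu$, with the following property. If two resonant excursions on the same side have energies $e$ and $(1+\epsilon)e$ with $0\le\epsilon\le\epsilon_1$, then $\epsilon\lesssim\sqrt w$.
\end{Lemma}
\begin{proof}
We treat the positive side, the other being symmetric. Let $J=[i,j)$ have energy $e=V^2$. Quantities of the second excursion $J'$ carry a prime. We assume $\epsilon\le1$, and no constant depends on $\epsilon_1$.

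\textit{Step 1: many steps of $J$ carry curvature.} Let $l>i$ be the first index with $v_l\le v_i/2$. Since $v_j<0$, \eqref{speed} shows that $l<j$ and that $d_k$ is positive and $\asymp V$ for $i\le k\le l$. Hence $g_k$ increases on this range, and $l-i\lesssim\sK/V^2\lesssim1/\theta$. From
\[
v_i/2\le v_i-v_l=\sum_{i\le k<l}\big(g_k+(1-\alpha)v_k\big)\lesssim(g_l+qV)/\theta
\]
we get $g_l\gtrsim\theta V$. On the other hand $\sum(\Delta\tilde g_k)^2\lesssim\theta^3V^2$, and in particular $g_i\lesssim\theta^{3/2}V$. Thus the $O(1/\theta)$ positive increments $g_{k+1}-g_k$, $i\le k<l$, have sum $\gtrsim\theta V$ and sum of squares $\lesssim\theta^3V^2$.

The increments below a small multiple of $\theta^2V$ contribute at most half of the sum. By Cauchy--Schwarz, the remaining ones number $\gtrsim1/\theta$. Call the corresponding intervals $[x_k,x_{k+1})$ \textit{heavy}. Each has $\int f''\gtrsim\theta^2V$.

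\textit{Step 2: $J'$ passes over the same intervals.} The excursion $J'$ begins at a point $O(V)$, with a positive step. While $0\le x_k'\le x_l$, \eqref{speed} gives
\[
(d'_k)^2\ge2(e-f(x_l))-O(\theta V^2)=d_l^2-O(\theta V^2)\gtrsim V^2 .
\]
Consecutive steps differ by $O(\theta V)$, so they stay positive and $\asymp V$ until $J'$ has passed $x_l$. Discard the $O(1)$ heavy intervals that begin before the first point of $J'$.

For $x$ in a remaining heavy interval, let $\varrho(x)$ be the distance from $x$ to the nearest outgoing iterate of $J$ in $[0,x]$. Define $\varrho'(x)$ in the same way for $J'$. By \eqref{Bint}, the integral of $(\varrho+\varrho')f''$ over all these intervals is at most
\[
2\sH+2\sH'\lesssim w\theta V^2 .
\]

\textit{Step 3: two points close to both sets of iterates.} Group the remaining heavy intervals into consecutive disjoint pairs. There are $\gtrsim1/\theta$ pairs, and their index gaps add up to $O(1/\theta)$. So at least half of the pairs have index gap $O(1)$. On one of these pairs, the integral of $(\varrho+\varrho')f''$ is $O(w\theta^2V^2)$. Its two intervals are heavy, so they contain points $X_1<X_2$, one in each, at which $\varrho+\varrho'\lesssim wV$.

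Let $d$ and $d'$ be the lengths of the outgoing steps of $J$ and $J'$ that contain $X_1$. Let $m$ and $m'$ be the numbers of their outgoing iterates in $(X_1,X_2]$. Then $m\ge1$ and $m,m'=O(1)$. By \eqref{speed} and \eqref{scales},
\[
md+O(\sqrt w\,V)=X_2-X_1=m'd'+O(\sqrt w\,V).
\]
The left endpoints of these two steps lie in $[0,x_l]$, where $f'\lesssim\theta V$, and are $O(wV)$ apart. So \eqref{speed} also gives
\[
(d')^2-d^2=2\epsilon V^2+O(\theta V^2).
\]
Recall that $d,d'\asymp V$. The last two displays give $|m-m'|\lesssim\epsilon+\sqrt w$. For small $\epsilon_1$ and $w$, the integers $m$ and $m'$ must be equal. Then $|d'-d|\lesssim\sqrt w\,V$, and the last display gives $\epsilon\lesssim\sqrt w$.
\end{proof}

\begin{Cor}\label{Cthin}
Let $\Omega$ be the union, over the resonant excursions $[i,j)$ of a trajectory, of the closed intervals with endpoints $e_i$ and $e_j$. For every $e>0$, the set $\Omega\cap(0,e]$ has measure $O(\sqrt w\,e)$.
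\end{Cor}
\begin{proof}
By Lemma \ref{Lshape}, $|e_j-e_i|\lesssim w\theta e_i$, so only energies $e_i\le2e$ matter. Split $(0,2e]$ into intervals $(u,(1+\epsilon_1)u]$. By Lemma \ref{Lsep}, the resonant energies in each are covered by two intervals of length $O(\sqrt w\,u)$, one for each side. Enlarge these by $O(w\theta u)$ and sum the geometric series.
\end{proof}

\subsection{Proof of Main Results}
It remains to prove parts (a) and (b) of Theorem \ref{T2}. For $\beta\ge\frac12$ their upper bounds follow from Theorem \ref{T1}(a), since then $R=\frac43q$ and $\eta=q\lesssim w^2$. So let $\delta\ge0$. If the trajectory has a crossing, let $e_*$ be the value of $e_i$ at the first one. Lemma \ref{Lrun} gives $e_*\le2\E_1$.

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Take $b_0=1/\varepsilon$ and $\nu=\varepsilon/4$. If there is no crossing, Lemma \ref{Lrun} gives $\E_k\le2\E_1$. Otherwise, Corollary \ref{Cthin} provides a level in $(e_*,2e_*)\setminus\Omega$. A resonant excursion cannot cross this level, and by \eqref{nonres} the other excursions do not raise the energy. So $e_i\le2e_*$ at every crossing. Lemma \ref{Lrun} and $\E_i\asymp e_i$ give $\E_k\le C\E_1$ for all $k$, with $C$ absolute. By \eqref{control}, $f(x_k)\le C\I$. The statement on nonconvergence is Proposition \ref{Pcycle}.
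\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Now $0\le\delta\le w-Mw^{3/2}$, and we take $b_0=1$. We choose $\nu$ small in terms of $\varepsilon$, then $M$ large, and then $w_0$ small. Constants $C_\nu$ depend on $\nu$, and constants $C$ are absolute.

We first show that resonant excursions also lose energy. Summation by parts in \eqref{phase} gives
\[
\sG=\sum_{k=i}^{j}\Delta\tilde g_k\,v_k-(1-\alpha)\sum_{k\in J}g_kv_k .
\]
By Lemmas \ref{Lrun} and \ref{Lshape}, the last term has size at most $CqV^2\le C_\nu\theta\sG$, and $v_j^2\le C_\nu\theta\sK$. So Cauchy--Schwarz and \eqref{balance} give $\sG\le(1+C_\nu\theta)\sqrt{2\sH\sK/\gamma}$. Since $2\gamma\hat d=w^2(1+O(w))$,
\[
\sH+\hat d\sK\ge2\sqrt{\hat d\,\sH\sK}\ge(1-C_\nu\sqrt w)\,w\sG .
\]
Also $\hat\delta\le w-Mw^{3/2}+Cw^2$. For large $M$, \eqref{balance} therefore yields
\begin{equation}\label{res}
w\sG\le\frac{2}{M\sqrt w}(e_i-e_j)\qquad\text{for every resonant excursion.}
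\end{equation}

By \eqref{nonres} and \eqref{res}, the crossing energies are nonincreasing, so the intervals $(e_j,e_i)$ are disjoint. Their total length is at most $e_*$. By Corollary \ref{Cthin}, the resonant ones have total length at most $C_\nu\sqrt w\,e_*$. The indices that belong to no excursion form at most two runs, each on one side, and Lemma \ref{Lrun} applies to them. Altogether,
\[
w\sum_{k\ge1}g_k^2\le\big(4\nu+C_\nu/M+Cw\big)\E_1\le6\nu\,\E_1 .
\]
The starting pair was arbitrary, so $w\sum_{l\ge k}g_l^2\le6\nu\E_k$ for every $k\ge1$.

Apply Lemma \ref{LV} with $r=\frac43q$. As $\eta\le5q$, it gives
\[
\V_{k+1}\le\big(1-\tfrac43q+Cq^{3/2}\big)\V_k+2wg_k^2 .
\]
Hence, for every $l\ge0$,
\[
\V_{k+l}\le\Big(e^{-(\frac43-C\sqrt q)ql}+C\nu\Big)\V_k .
\]
Let $N=\lceil1/q\rceil$. For small $\nu$ and $w_0$, the bracket is at most $2$ for all $l$, and at most $e^{-(4/3-\varepsilon)qN}$ for $l=N$. Iterating over blocks of length $N$ and using \eqref{control} completes the proof.
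\end{proof}

\begin{Rem}[The best step size below one half]
Fix $\beta<\frac12$ and let $\mu/L\to0$. By Theorem \ref{T2}(b), convergence on the whole class forces $s=O(\mu/L^2)$, with a constant depending on $\beta$. In that range $\eta=O(\mu/L)$ and $\gamma=(1+o(1))c$. Writing $R=uh$ with $u\ge0$, equation \eqref{R} becomes $16q=(1+o(1))h\,(12u+(1-2\beta-u)_+^2)$. Since $q^2=h\mu/L$, Theorem \ref{T1} gives
\[
\sup_s\Lambda_\infty=(C_\beta+o(1))\frac\mu L,\qquad C_\beta=\max_{u>0}\frac{256\,u}{\big(12u+(1-2\beta-u)_+^2\big)^2}.
\]
For the heavy ball method $C_0\approx6.34$, attained at $s\approx65\mu/L^2$. The analysis of \cite{SDJS} gives the constant $\frac1{16}$ at $s=\mu/(16L^2)$. Here the momentum is tied to the step size as in \eqref{method}. The optimal heavy ball constant with free momentum is determined in \cite{Her}.
\end{Rem}

\end{document}
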